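# Ladders and Fans Govern the Size of Condensed DAGs in Two-Way Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In arc-based traffic assignment, travelers choose their routes one arc at a time. To rule out cyclic routes on two-way streets, Chiu, Maheshwari, Su and Sastry run this process, and their adaptive tolling scheme, on a *condensed DAG* (CoDAG) whose paths are the acyclic routes of the network. We ask when this graph is small. For a two-way network with $n$ nodes and one origin–destination pair, we prove that the smallest CoDAG has between $2^{\kappa-2}$ and $n^{f(\kappa)}$ nodes. Here $f$ is a computable function, and $\kappa$ is the greatest length of a subgraph of one of four explicit kinds: three ladders and a fan. It follows that a minor-closed class of such networks has polynomial-size CoDAGs unless it contains one of four explicit infinite families, in which case exponential size is necessary. For planar networks, the lower bound applies to every Markov chain that generates the equilibrium route distribution exactly. Networks of treewidth two have polynomial-size CoDAGs, while a grid with three rows can require exponential size.

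## I. INTRODUCTION

Congestion pricing needs a model of route choice that can be evaluated on large networks. Arc-based traffic assignment models avoid listing routes by letting travelers make a logit choice at each intersection [3], [4]. On two-way streets, however, these travelers may drive in circles. Chiu, Maheshwari, Su and Sastry [2] remove this defect with the condensed DAG, obtained by expanding the network into its tree of acyclic routes and merging copies of nodes. In [1], they design adaptive marginal-cost tolls for the resulting model. Their dynamics maintain one selection probability for every CoDAG arc.

The computational advantage over route enumeration therefore depends on how much merging is possible. This raises the question studied here: *on which networks does a small CoDAG exist?* Counting routes does not answer it, since series-parallel networks can have exponentially many routes and small CoDAGs. Nor do planarity and bounded width suffice, as a grid with three rows will show. To our knowledge, no characterization has been given.

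Other assignment methods control cycles by changing the route set, for example to efficient paths [5] or to walks of bounded length [6]. In automata theory, Ben-Basat and Gabizon [7] study small automata for words without repeated letters, which corresponds to a complete network. Knuth [8] represents simple paths by decision diagrams that read edges in a fixed global order, whereas a CoDAG must read them in order of travel. Kluk and Nederlof [9] prove lower bounds for dynamic programs for related connectivity problems in terms of pathwidth. Closest in form to our results are the dichotomy of Milanič and Pivač [10] for the number of minimal separators, and the polynomial–exponential dichotomy for logical queries on trees treated by Gallot, Lhote and Nguyễn [11]. Our counting step is in the spirit of the latter. The main additional task is to determine which networks fall on which side.

For two-way networks with one origin–destination pair, we prove the following.

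1. One parameter $\kappa$, the length of the longest ladder or fan, bounds the size of the smallest CoDAG from both sides (Theorem 1).
2. A minor-closed class has polynomial-size CoDAGs exactly when it omits a member of each of four explicit families. Otherwise its worst-case size is exponential (Theorem 2).
3. For bounded $\kappa$, the smallest CoDAG can be built in polynomial time. For planar networks, no exact Markov model of the equilibrium routes evades the lower bound (Corollary 1).

We use several established ideas: Myhill–Nerode minimization [12], fooling sets [13], replacement of subgraphs with small boundary [14], and the grid minor theorem [15]. The central new step is a rerouting lemma for two systems of disjoint paths (Lemma 4).

Section II defines the objects. Section III bounds the CoDAG size, and Section IV derives the dichotomy and its consequences for tolling. Section V gives examples, and Section VI concludes. Every proof sketch is completed in the Appendix.

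*Notation.* We write $[k]=\{1,\dots,k\}$. Paths are simple, and "disjoint" means node-disjoint. The *interior* of a path consists of its nodes other than its ends. The *span* of a set of nodes on a path is the shortest subpath containing them.

## II. SETUP

A *two-way network* $G_O$ is a simple undirected graph on $n$ nodes, with an origin $o$ and a destination $d\ne o$ joined by a path. Each edge stands for two opposite arcs. A *route* is an $o$–$d$ path, and a *prefix* is an initial segment of a route. A *continuation* of a prefix $P$ ending at $v$ is a $v$–$d$ path $Q$ such that $PQ$ is a route.

### A. CoDAG Representations

**Definition 1 (Representations).** A *DAG representation* of $G_O$ is a directed acyclic graph with one source and one sink, whose nodes are labeled by nodes of $G_O$, such that the label sequences of its source–sink paths are exactly the routes. A *CoDAG* is a DAG representation obtained from the tree of all prefixes by merging nodes with equal labels, and then merging parallel arcs. We write $\sigma$ for the least number of nodes in a CoDAG.

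This definition allows any merging that preserves the routes. Let $R(P)$ be the set of nodes lying on continuations of $P$. If $P$ ends at $v$, call $(v,R(P))$ its *state*.

**Proposition 1.** *The number of distinct states is $\sigma$. The smallest CoDAG can be constructed in time $\sigma\cdot n^{O(1)}$.*

*Proof.* The continuations of $P$ are exactly the $v$–$d$ paths inside $R(P)$. Thus two prefixes have the same continuations if and only if they have the same state. If two prefixes are merged in a CoDAG, each can be followed by every continuation of the other, so their states agree.

Conversely, let $u$ be a neighbor of $v$. Then $Pu$ is a prefix exactly when there is a $u$–$d$ path inside $R(P)\setminus\{v\}$, and $R(Pu)$ is the set of nodes on such paths. Both depend only on $u$ and the state of $P$. Merging equal states therefore preserves the routes, and the result is acyclic because $R$ shrinks along arcs. Each transition is computable in polynomial time from biconnected components, so a search from the initial state constructs this CoDAG. ∎

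### B. Ladders and Fans

A *bypass* of a path $\Pi$ is a path with two distinct ends on $\Pi$, and with no interior node and no edge on $\Pi$. A *lane* of a route is a subpath with one end designated as its left end. The route may traverse a lane in either direction.

**Definition 2 (Ladder).** Let $S_1,\dots,S_c$ be disjoint lanes of a route, with $c\ge2$. A *cell* on these lanes is one of the following.

- A *diamond* ($c=2$) consists of two bypasses of the route that share an interior node. One has both ends on $S_1$, and the other has both ends on $S_2$.
- A *twist* consists of disjoint bypasses $\rho_1,\dots,\rho_c$ of the route, where $\rho_j$ leads from $S_j$ to $S_{j+1}$, with indices modulo $c$. On each $S_j$, the start of $\rho_j$ lies to the left of the end of $\rho_{j-1}$.

A *$k$-ladder* consists of a route, such lanes, and $k$ pairwise disjoint cells, either all diamonds or all twists. On each lane, the bypass ends of cell $i$ must lie to the left of those of cell $i+1$.

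**Definition 3 (Fan).** A *$k$-fan* consists of:

- a path $P$ from $o$ to a node $v$;
- $k$ disjoint bypasses of $P$ whose pairs of ends have disjoint spans on $P$;
- disjoint connected sets $Z\ni v$ and $Z'\ni d$ that avoid $P-v$ and the bypasses, such that the interior of every bypass has a neighbor in $Z$ and a neighbor in $Z'$.

Let $\kappa$ be the largest $k$ for which $G_O$ contains a $k$-fan or a $k$-ladder with at most three lanes, or $0$ if there is none. There are thus four kinds of obstruction: diamond ladders, twist ladders with two lanes, twist ladders with three lanes, and fans. In each, a traveler makes a sequence of binary choices that affect which streets remain available later.

## III. CoDAG SIZE: LOWER AND UPPER BOUNDS

**Theorem 1.** *There is a computable nondecreasing function $f$ such that every two-way network satisfies*
$$2^{\kappa-2}\ \le\ \sigma\ \le\ n^{f(\kappa)}.$$
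*If the network is planar, every DAG representation has at least $2^{\kappa-2}$ nodes.*

We first prove the lower bound (Lemma 1). For the upper bound, we show that bounded $\kappa$ forces bounded treewidth (Lemma 2). Under bounded treewidth, a large number of states forces many independent local reroutings of one prefix (Lemma 3). Finally, we convert those reroutings into a ladder or a fan (Lemmas 4–6).

### A. Lower Bound

**Lemma 1.** *A $k$-fan forces $\sigma\ge2^k-1$. Every DAG representation has at least $2^k$ nodes if there is a diamond $k$-ladder, and at least $2^{k-2}$ nodes if there is a twist $k$-ladder with at most three lanes.*

*Proof.* In a fan, let $P_J$ follow $P$ but take the bypasses indexed by $J\subseteq[k]$. Let $Q_i$ be a path from $v$ through $Z$, the interior of bypass $i$, and $Z'$ to $d$. Then $P_JQ_i$ is a route exactly when $i\notin J$. The proper subsets $J$ therefore give distinct states.

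For a ladder, let $v$ be the node at which the route leaves the first lane it traverses. We construct routes $\Pi_J=P_JQ_J$, split at $v$, such that for $J\ne J'$ at least one of $P_JQ_{J'}$ and $P_{J'}Q_J$ repeats a node. Paths representing these routes must use distinct copies of $v$.

For diamonds, let $\Pi_J$ take the bypass of the first lane in the cells of $J$, and the bypass of the second lane in the other cells. If $i\in J\setminus J'$, then $P_J$ and $Q_{J'}$ meet inside cell $i$.

For twists with $c\le3$ lanes, let $|J|$ be divisible by $c$. There are at least $2^{k-2}$ such sets. Start one path at the left end of each lane, taking the bypasses in the cells of $J$ and following the lanes elsewhere. These paths are disjoint and end at the right ends of their original lanes, so they define a route $\Pi_J$.

Let $i$ be the first cell where $J$ and $J'$ differ. Just to its right, $P_J$ and $P_{J'}$ occupy different lanes. Consider the node where a bypass of cell $i$ arrives on the lane occupied by $P_J$. It lies on $P_J$ and on $\Pi_{J'}$, but not on $P_{J'}$. Hence $P_JQ_{J'}$ repeats it. ∎

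### B. Upper Bound

**Lemma 2.** *For each $k\ge1$ there is a $t$ with the following property. If every node lies on a route and $\kappa<k$, then $G_O$ has a tree decomposition with bags of at most $t$ nodes.*

*Proof (sketch).* Large treewidth yields a ring of three long strips, each with three rows. Disjoint paths from $o$ and $d$ to the ring can end in at most two of the strips. The remaining strip supplies a diamond ladder. See Appendix B.1. ∎

Fix $t$, put $b=2t+3$, and consider prefixes ending at a given node $v$. A *region* is a connected set $Y$ that avoids $o,v,d$ and has at most $b$ neighbors outside $Y$. Two regions are *separated* if they are disjoint and no edge joins them.

A *$Y$-system* is a set of paths with ends outside $Y$, pairwise distinct pairs of ends, and pairwise disjoint nonempty interiors inside $Y$. Its *pattern* is the set of these pairs of ends. A path $\Pi$ with ends outside $Y$ induces a $Y$-system $\Pi_Y$, consisting of its passages through $Y$. Substituting a system with the same pattern gives another path, with the same nodes outside $Y$.

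Two $Y$-systems are *compatible* if their interiors are disjoint. The *type* of a system consists of its pattern and the set of patterns of all systems compatible with it. A region has at most $C_b=2^{b^2+2^{b^2}}$ types.

**Definition 4 (Switch).** An *$m$-switch* consists of a prefix $P$, pairwise separated regions $Y_1,\dots,Y_m$, and $Y_i$-systems $L_i'$. Each $L_i'$ must have the same type as $L_i:=P_{Y_i}$ and an interior node $y_i\in R(P)$.

In a switch, $y_i\notin P$, so $L_i'$ contains a bypass $E_i$ of $P$ through $y_i$. We write $W_i\subseteq Y_i$ for the interior of $E_i$.

**Lemma 3.** *There is a computable $g$ such that a network with no $m$-switch and with a tree decomposition into bags of at most $t$ nodes satisfies $\sigma\le n^{g(m,t)}$.*

*Proof (sketch).* Represent each state by its lightest prefix under suitable edge weights. In the absence of a switch, this prefix is determined by a bounded number of nodes and types. See Appendix B.2. ∎

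The next lemma explains why diamonds and twists are the only cells needed.

**Lemma 4 (Rerouting).** *Let $S_1,\dots,S_r$ be disjoint paths, and let $T_1,\dots,T_r$ be disjoint paths, where $T_j$ has the same left and right ends as $S_j$. Suppose some $T_j$ meets some $S_{j'}$ with $j'\ne j$. Then the union of these paths contains disjoint paths $S_1',\dots,S_r'$ with those same ends, together with a diamond or twist on some of them, whose bypasses have no interior node on any $S_j'$.*

*Proof.* Keep the $T_j$ fixed. Among all choices of $(S_j)$ in the union that satisfy the hypotheses, take one maximizing the total length of the common initial segments of $S_j$ and $T_j$, read from the left.

Call $j$ *stray* if $T_j$ meets some $S_{j'}$ with $j'\ne j$. In that case let $x_j$ be the first such node along $T_j$, lying on $S_{\pi(j)}$, and let $T_j^-$ be the part of $T_j$ before $x_j$. Otherwise put $T_j^-=T_j$. Let $s_j$ be the rightmost node of $S_j$ that lies on $T_j^-$. Since the $T_j$ are disjoint, $x_j\ne s_{\pi(j)}$.

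*Case 1: for every stray $j$, the node $x_j$ lies to the right of $s_{\pi(j)}$.* Then $s_{\pi(j)}$ is not the right end of its path, so $\pi(j)$ is stray. Hence $\pi$ has a cycle, of length at least two. For $j$ on this cycle, let $\rho_j$ be the part of $T_j$ from its last node on $S_j$ before $x_j$ up to $x_j$. These paths are disjoint, and their interiors avoid all of $S_1,\dots,S_r$. The start of $\rho_{\pi(j)}$ is at or to the left of $s_{\pi(j)}$, hence to the left of $x_j$. So they form a twist.

*Case 2: for some stray $j$, the node $x_j$ lies to the left of $s_h$, where $h=\pi(j)$.* Let $S_h'$ follow $T_h$ up to $s_h$ and then follow $S_h$. By the definition of $s_h$, this is a path. It avoids $x_j$ and all the other $S_i$. Put $S_i'=S_i$ for $i\ne h$.

The common initial segment of $S_h$ and $T_h$ stops before $x_j$, whereas that of $S_h'$ and $T_h$ reaches $s_h$. By maximality, no $T_i$ meets any $S'_{i'}$ with $i'\ne i$.

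Now $x_j$ lies on $T_j$ and on $S_h$, but on none of the $S_i'$. The path $T_j$ contains a bypass of $S_j'$ through $x_j$, and $S_h$ contains a bypass of $S_h'$ through $x_j$. Each avoids all the other primed paths. They form a diamond. ∎

**Lemma 5.** *For all $k$ and $b$ there is an $\ell$ with the following property. If some continuation of the prefix of a switch meets $\ell$ of the sets $W_i$, then $\kappa\ge k$.*

*Proof (sketch).* Cut the route into a bounded number of lanes that visit many of the regions in a common order. Lemma 4 gives a cell for each region. Twists with four or more lanes leave enough room to form diamonds. See Appendix B.3. ∎

**Lemma 6.** *For all $k$ and $\ell$ there is an $m$ with the following property. If every continuation of the prefix of an $m$-switch meets fewer than $\ell$ of the sets $W_i$, then there is a $k$-fan.*

*Proof (sketch).* Orient $R(P)$ acyclically from $v$ to $d$. Many of the $y_i$ form an antichain, and paths into and out of this antichain provide $Z$ and $Z'$. See Appendix B.4. ∎

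*Proof of Theorem 1.* Lemma 1 gives the lower bound on $\sigma$. A $3$-fan has a $K_{3,3}$ minor, with $P-v$, $Z$, $Z'$ on one side and the bypass interiors on the other. In a planar network with $\kappa\ge3$, the value $\kappa$ is therefore attained by a ladder, and Lemma 1 applies to all DAG representations. For $\kappa\le2$ the bound is trivial.

For the upper bound, delete the nodes that lie on no route. This preserves $\sigma$ and does not increase $\kappa$. Put $k=\kappa+1$, and choose $t$, $\ell$ and $m$ successively from Lemmas 2, 5 and 6. By Lemmas 5 and 6 there is no $m$-switch, so Lemma 3 applies. All these constants are computable from $k$, and taking running maxima makes $f$ nondecreasing. ∎

The upper bound also holds when some streets are one-way, with $\kappa$ computed in the underlying two-way network. Indeed, legal prefixes with the same two-way continuations have the same legal continuations.

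## IV. DICHOTOMY AND CONSEQUENCES

### A. Minor-Closed Classes

A *minor* of a network is obtained by deleting edges, deleting nodes other than $o,d$, and contracting edges without identifying $o$ with $d$. A contracted node inherits the role of a terminal it contains. We consider only minors that still have a route.

Define four families as follows, with $i$ ranging over $[k]$.

| Network | Base path, starting at $o=p_0$ | Further nodes and edges | $d$ |
|---|---|---|---|
| $\mathsf D_k$ | $p_0\cdots p_k\,q_k\cdots q_0$ | $x_i$ adjacent to $p_{i-1},p_i,q_{i-1},q_i$ | $q_0$ |
| $\mathsf X_k$ | $p_0\cdots p_k\,q_k\cdots q_0$ | edges $p_{i-1}q_i,\ q_{i-1}p_i$ | $q_0$ |
| $\mathsf C_k$ | $p_0\cdots p_k\,q_k\cdots q_0\,r_0\cdots r_k$ | edges $p_{i-1}q_i,\ q_{i-1}r_i,\ r_{i-1}p_i$ | $r_k$ |
| $\mathsf F_k$ | $p_0\cdots p_k\,z$ | a node $z'$, and $x_i$ adjacent to $p_{i-1},p_i,z,z'$ | $z'$ |

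**Theorem 2.** *For a minor-closed class of two-way networks, exactly one of the following holds.*

1. *There is a constant $C$ such that $\sigma\le n^C$ throughout the class.*
2. *The class contains all $\mathsf D_k$, all $\mathsf X_k$, all $\mathsf C_k$, or all $\mathsf F_k$.*

*Each of these four families has $\sigma=2^{\Omega(n)}$.*

*Proof (sketch).* If $\kappa$ is bounded on the class, apply Theorem 1. Otherwise contract arbitrarily long ladders or fans to members of the four families. See Appendix C. ∎

### B. Consequences for Tolling

A *Markov model* of a route distribution is a finite Markov chain whose states are labeled by nodes of $G_O$. It starts in a fixed state, stops at label $d$, and produces a label sequence with exactly that distribution.

**Corollary 1.**

1. *On two-way networks with bounded $\kappa$, the smallest CoDAG can be built in polynomial time. One iteration of the flow and toll updates of [1] on it takes polynomially many arithmetic operations and function evaluations.*
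2. *On a planar two-way network, every Markov model of the CoDAG equilibrium route distribution has at least $2^{\kappa-2}$ states. This holds for all latencies, tolls and logit parameters $\beta>0$, in particular at the optimal toll.*

*Proof.* Part 1 follows from Proposition 1 and Theorem 1, since an iteration makes a bounded number of passes over the CoDAG. For part 2, logit probabilities are positive, so the equilibrium distribution is supported on exactly the set of routes. The reachable states and positive-probability transitions of a Markov model then form a DAG representation, once the states labeled $d$ are merged. ∎

Part 2 concerns the memory needed to choose arcs sequentially. It does not say that aggregate arc flows are hard to compute by other means.

## V. EXAMPLES

*Series-parallel networks.* The networks of treewidth at most two are those without a $K_4$ minor. They form a minor-closed class, and all sufficiently large members of the four families have a $K_4$ minor. By Theorem 2, these networks have polynomial-size CoDAGs, wherever $o$ and $d$ are placed. This includes all outerplanar networks.

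*A corridor with three streets.* Take the $3\times N$ grid, with $o$ and $d$ at the two left corners. One route follows the top row, descends the last column, and returns along the bottom row. The column pairs $(1,2),(3,4),\dots$ before the last column supply disjoint diamonds. By Lemma 1, every DAG representation has at least
$$2^{\lfloor (N-1)/2\rfloor}$$
nodes. For $N=61$, a planar network of treewidth three with $183$ intersections requires more than $10^9$ nodes.

*The exponent must grow with $\kappa$.* In $K_{k+2,N}$ with $N>k$, let one side be $\{o,u_1,\dots,u_k,d\}$. Prefixes $o\,x_1u_1\cdots x_ku_k$ with different sets $\{x_1,\dots,x_k\}$ have different continuations, so $\sigma\ge\binom Nk$. Every bypass meets the side of size $k+2$, so $\kappa\le k+2$. Thus any function $f$ in Theorem 1 satisfies $f(k+2)\ge k$.

## VI. CONCLUSION AND FUTURE WORK

Long ladders and fans force large CoDAGs, and bounding their length guarantees polynomial size. This determines the minor-closed classes of two-way networks on which the model of [1], [2] has a polynomial-size state space.

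Three questions remain open. (1) Our function $f$ grows very quickly, while the lower bound on it is only linear. Can $f$ be taken polynomial? (2) The lower bound for fans applies only to CoDAGs. Does excluding long ladders suffice for a general DAG representation of polynomial size? (3) Our lower bounds concern exact representations. Which networks admit small representations that approximately preserve the optimal toll?

## APPENDIX

### A. Standard Facts

Besides Menger's theorem, we use the following.

- **(F1)** For every planar graph $J$ there is a computable $t$ such that every graph without a $J$ minor has a tree decomposition with bags of at most $t$ nodes [15]. If $J$ has maximum degree three, every graph with a $J$ minor contains a subdivision of $J$ [16].
- **(F2)** In a family of subtrees of a tree, either $m$ members are pairwise disjoint or fewer than $m$ nodes meet all members [15].
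- **(F3)** A sequence of $h$ distinct numbers has a monotone subsequence of length at least $\sqrt h$ [17].
- **(F4)** If $vd$ is an edge of a 2-connected graph, its nodes can be ordered with $v$ first and $d$ last so that every other node has an earlier and a later neighbor [18].
- **(F5)** A partial order on $h$ elements with no chain of size $\ell$ has an antichain of size at least $h/\ell$ [19].

### B. Proofs for Section III

#### 1) Proof of Lemma 2

A *$k$-strip* consists of three disjoint paths $S_1,S_2,S_3$ and a sequence of $4k+2$ disjoint paths, called *rungs*, whose interiors avoid them. The rungs alternately join $S_2$ to $S_1$ and to $S_3$, and their ends appear in order along each $S_j$. Each $S_j$ begins and ends at a rung. The first nodes of $S_1$ and $S_3$ are the *gates*.

**Claim.** *If two disjoint paths join $\{o,d\}$ to the gates of a $k$-strip and avoid the rest of it, then there is a diamond $k$-ladder.*

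To see this, take the route that enters one gate, follows its outer path, crosses by the last two rungs and the part of $S_2$ between them, and returns along the other outer path. Divide the other rungs into consecutive groups of four. In each group, the first and third rungs, joined along $S_2$, form a bypass of $S_1$. The second and fourth form a bypass of $S_3$. These share interior nodes on $S_2$, which proves the claim.

A strip is 2-connected and has maximum degree three. It has a plane drawing with both gates on the outer face, and the gates have degree two. Form $J$ from three fixed $k$-strips by joining them in a ring, with three edges that use each gate once. Then $J$ is planar, 2-connected and of maximum degree three. By (F1), it suffices to show that a subdivision $J'$ of $J$ in $G_O$ forces $\kappa\ge k$.

Since every node lies on a route, $G_O+od$ is 2-connected. So there are two disjoint paths from $\{o,d\}$ to $J'$ that meet $J'$ only in their last nodes $u_1,u_2$. Being disjoint, they do not use the edge $od$.

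One of the three subdivided strips contains neither $u_1$ nor $u_2$. As $J'$ is 2-connected, it contains two disjoint paths from $\{u_1,u_2\}$ to that strip. They first meet the strip at its two gates, and the claim applies. ∎

#### 2) Proof of Lemma 3

*Step 1: substitution.* Let $P'$ be obtained from a prefix $P$ by replacing $P_Y$ with a system $L'$ of the same type. If $Q$ is a continuation of $P$, then $Q_Y$ is compatible with $P_Y$. Some system with the pattern of $Q_Y$ is therefore compatible with $L'$. Substituting it into $Q$ gives a continuation of $P'$ with the same nodes outside $Y$. Thus $P'$ is a prefix, and by symmetry
$$R(P')\setminus Y=R(P)\setminus Y. \tag{1}$$

*Step 2: lightest prefixes.* Give the edges distinct powers of two as weights, and represent each state by its lightest prefix. For a representative $P$, call a region $Y$ *loose* if $P_Y$ is not the lightest system of its type. Substituting the lightest one gives a lighter prefix, hence a different state. By (1), it changes $R(P)\cap Y$.

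Suppose a representative has $m$ pairwise separated loose regions $Y_i$. Each offers two systems of the same type, and these can be substituted independently. By (1), the set $R\cap Y_i$ depends only on the choice made in $Y_i$, and its two values differ.

In each $Y_i$, choose a system whose value is not contained in the other value. Call the resulting prefix $P$, and call the unchosen system $L_i'$. Some continuation of $P$ passes through a node that is lost when $L_i'$ is substituted. That continuation must meet the interior of $L_i'$, since otherwise it would survive the substitution. We obtain an $m$-switch, contrary to assumption.

*Step 3: counting.* Fix a representative $P$ ending at $v$. For a connected set $Y$, the bags meeting $Y$ form a subtree $\mathcal T_Y$ of the decomposition tree. Regions with disjoint subtrees are separated. By Step 2 and (F2), fewer than $m$ tree nodes meet $\mathcal T_Y$ for every loose $Y$.

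Root the tree and add all lowest common ancestors of these nodes. There are now at most $2m$ chosen nodes, and each component of the rest of the tree is adjacent to at most two of them. Let $X$ consist of their bags and $o,v,d$. Then $|X|\le s:=2mt+3$.

Let $Y$ be a component of $G_O-X$. Its subtree avoids the chosen nodes, so its outside neighbors lie in $\{o,v,d\}$ and at most two chosen bags. Hence $Y$ is a region and is not loose. The system $P_Y$ is thus determined by $Y$ and its type.

It follows that $P$ is determined by:

- the set $X$;
- the sequence in which $P$ visits nodes of $X$;
- for each consecutive pair in that sequence, either the fact that $P$ joins it by an edge, or the component traversed and the type there.

There are at most $n^s(s+1)^s(1+nC_b)^s$ such descriptions. Since $n\ge2$, this is at most $n^{g(m,t)}$ for a computable $g$. Proposition 1 completes the proof. ∎

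#### 3) Proof of Lemma 5

Let $Q$ be the continuation, put $\Pi=PQ$, and keep $\ell$ indices $i$ for which $Q$ meets $W_i$. We will discard indices in a number of rounds bounded in terms of $b$. In each round, the number kept tends to infinity, at an explicit rate, with the number available. We choose $\ell$ so that at least $b+4k+2$ remain at the end.

Since $L_i'$ has the type of $L_i$, some system $M_i'$ with the pattern of $Q_{Y_i}$ is compatible with $L_i'$. The systems
$$N_i=\Pi_{Y_i}=L_i\cup Q_{Y_i},\qquad N_i'=L_i'\cup M_i'$$
then have the same pattern. Each has at most $b$ paths.

The $N_i$ are edge-disjoint parts of $\Pi$, so a node lies on at most two of them. Each $N_i$ therefore meets at most $b$ others. Keep a pairwise disjoint fraction of at least $1/(b+1)$, and discard the one containing $v$, if any.

*Step 1: forming lanes.* Start with the two subpaths $P-v$ and $Q-v$. We maintain disjoint subpaths of $\Pi$ that together contain all remaining $N_i$, and each of which contains a path of every remaining $N_i$.

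Take an unfinished subpath, and consider the spans on it of the $h$ remaining systems. By (F2), one of the following applies.

- At least $\sqrt h$ spans are pairwise disjoint. Keep those systems and declare the subpath finished.
- Some node $u$ lies in at least $\sqrt h$ spans. Keep those systems, except the one containing $u$, if any. Delete $u$ to split the subpath in two. Every remaining system has a path on both sides.

There are never more than $b$ subpaths, so the process stops within $2b$ rounds, with subpaths $S_1,\dots,S_r$. Apply (F3) $r-1$ times and choose left ends suitably. The remaining systems then have disjoint spans in the same left-to-right order on every lane $S_j$.

*Step 2: forming cells.* Let $S_j^i$ be the span of $N_i$ on $S_j$. Substituting $N_i'$ for $N_i$ turns these spans into disjoint paths $T_j^i$ with the same ends. Each lane lies in $P-v$ or in $Q-v$, and $L_i'$ meets $Q$ inside $Y_i$. Hence some $T_j^i$ meets some $S_{j'}^i$ with $j'\ne j$.

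Let $K_i$ be the union of all $S_j^i$ and $T_j^i$. Its nodes lie in $Y_i$ or in the spans of $N_i$, and all nodes of $\Pi$ in $Y_i$ lie in those spans. So the $K_i$ are pairwise disjoint, and $K_i$ meets $\Pi$ only in its own spans.

Apply Lemma 4 in each $K_i$, and replace the spans by the paths it provides. We obtain a new route with lanes and disjoint cells in a common order. The number of possible kinds of cell and ordered lists of lanes is bounded in terms of $b$. Keeping the most frequent gives a ladder with $c\le b$ lanes and at least $b+4k+2$ cells. If $c\le3$, we are done.

*Step 3: four or more lanes.* Suppose $c\ge4$, so that every cell joins each pair of cyclically consecutive lanes by a bypass. The initial and final parts of the route connect $o$ and $d$ to ends of two different lanes, and otherwise avoid all lanes and cells. Number the lanes cyclically so that $d$ is connected to $S_c$. Exchange left and right if necessary, so that $o$ is connected to a left end.

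Extend the path from $o$ to the right, changing lanes at most once per cell and staying within $S_1,\dots,S_{c-1}$, until it reaches $S_3$. This uses only cells before cell $c$. Extend the path from $d$ along $S_c$ to cell $c$, and cross to $S_1$ there.

The next $4k+2$ cells supply the rungs of a $k$-strip on $S_1,S_2,S_3$. The two paths continue disjointly to its gates. The claim in Appendix B.1 gives $\kappa\ge k$. ∎

#### 4) Proof of Lemma 6

Each selection below keeps an explicit number of indices that tends to infinity with $m$, for fixed $k$ and $\ell$. We take $m$ large enough for all of them.

*Step 1: finding $Z$ and $Z'$.* Every node of $R(P)$ lies on a $v$–$d$ path inside $R(P)$. Adding the edge $vd$ therefore makes this induced subgraph 2-connected. Order its nodes by (F4). Every node lies on an increasing $v$–$d$ path, and each such path through some $y_i$ is a continuation of $P$.

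Partially order the $y_i$ by reachability along increasing paths. A chain lies on a single continuation, so it has fewer than $\ell$ elements. By (F5), we may keep an antichain of size at least $m/\ell$. For each remaining $i$, choose an increasing continuation $Q_i$ through $y_i$.

Join distinct indices $i,j$ if $Q_i$ meets $W_j$ or $Q_j$ meets $W_i$. Every subgraph of this graph has average degree less than $2\ell$, so it can be colored with $2\ell$ colors. Keep a largest color class. Now $Q_i$ avoids $W_j$ whenever $i\ne j$.

Let $Z$ be the union, over remaining $i$, of the part of $Q_i$ strictly before its first node in $W_i$. Let $Z'$ be the union of the parts strictly after the last such node. These sets are connected and contain $v$ and $d$, respectively. They avoid $P-v$ and all remaining $W_i$, and both have a neighbor in each remaining $W_i$.

They are also disjoint. A common node would give a nontrivial increasing path from some $y_j$ to some $y_i$. This is impossible for $i=j$, and contradicts the antichain property for $i\ne j$.

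*Step 2: ordering the bypasses.* The ends of $E_i$ lie on $L_i$, and each node of $P$ lies on at most two of the edge-disjoint systems $L_i$. So each $E_i$ meets at most two others. Keep a pairwise disjoint third of them, and discard the one ending at $v$, if any.

If $k$ of these bypasses have disjoint spans on $P$, they form a $k$-fan. Otherwise, by (F2), some node $u$ lies in at least a fraction $1/k$ of the spans. Keep those bypasses, except the one ending at $u$, if any. By (F3), we can select and renumber $E_1,\dots,E_{2k+1}$ so that their first ends $a_i$ appear in order before $u$, and their second ends $a_i'$ appear in increasing or decreasing order after $u$.

Let $P^*$ follow $P$ to $a_{2k+1}$, follow $E_{2k+1}$ to an interior node with a neighbor in $Z$, and end at that neighbor. For $j\in[k]$, join $E_{2j-1}$ to $E_{2j}$ by the part of $P$ between $a'_{2j-1}$ and $a'_{2j}$.

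These $k$ paths are disjoint bypasses of $P^*$ with disjoint spans. They avoid $Z$ and $Z'$, and their interiors have neighbors in both. This is a $k$-fan. ∎

### C. Proof for Section IV

#### Proof of Theorem 2

In each of the four networks of index $k$, the odd-numbered cells or bypasses form a ladder or fan of length $\lceil k/2\rceil$. Each network has at most $3k+3$ nodes. Theorem 1 gives $\sigma=2^{\Omega(n)}$, so the two alternatives are exclusive.

If $\kappa$ is bounded on the class, Theorem 1 gives the first alternative. Suppose it is unbounded. Each member of a family is a minor of the next, so it suffices to find minors of arbitrarily large index among the four families.

A $k$-fan contracts to $\mathsf F_k$. Contract $Z$, $Z'$ and each bypass interior to single nodes, and shorten $P$.

Given a $k$-ladder, contract each lane to a path with one edge per cell. Contract each twist bypass to an edge, and the interior of each diamond to a node. This gives $\mathsf D_k$, $\mathsf X_k$ or $\mathsf C_k$, except for the positions of the terminals and the edges of the base path between lanes. Contracting the initial and final parts of the route places $o$ and $d$ at ends of different lanes. By reflection and renaming of lanes, assume $o=p_0$. We now position $d$.

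- *Two lanes.* If $d=q_0$, nothing is needed. If $d=q_k$, the middle part of the route joins $p_k$ to $q_0$. Contract that part together with the last cell, including the ends of its lane edges. This moves $d$ to $q_0$ and leaves the first $k-2$ cells intact.
- *Three lanes, with $d$ on the right.* Contracting one cell along its three bypasses shifts the names of the lanes to its right cyclically. After at most two such contractions, $d$ is the right end of lane $r$.
- *Three lanes, with $d$ on the left.* On the lane containing neither terminal, every interior node has one neighbor on each other lane, and these neighbors appear in order. Contract disjoint consecutive pairs of those interior nodes. They become the centers of $\lfloor(k-1)/2\rfloor$ diamonds between the lanes of $o$ and $d$, which returns us to the two-lane case.

Finally, contracting an end cell along its lanes, and absorbing its center if it is a diamond, creates the required edge between lanes at that end. After deleting surplus nodes and edges, we obtain a member of one of the families whose index tends to infinity with $k$. ∎
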